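# A Short Proof of the Minimum Payment Bound for Crowd-Powered Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that buys data from a crowd usually cannot observe the quality of what it buys. Jiang, Wang, Zhou, He and Ying gave a lower bound on the expected payment needed for quality level $\epsilon$, and a winners-take-all mechanism, WINTALL, that matches it under additional assumptions. Their route to the bound passes through a genie-aided mechanism and a single-individual minimization problem. This paper proves the bound by summing one inequality over the reports, and needs neither step.

We work in their model, with finitely many possible reports, conditional independence, differentiable dependence on quality, and nonnegative payments. The bound applies to any level, other than the lowest, that is a best response under every belief. We also prove their guarantee for WINTALL under their two assumptions, namely that payoffs are strictly concave and that individuals expect the platform's estimate to be correct.

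## 1. INTRODUCTION

Surveys of personal data and crowdsourcing markets both rely on people who choose how good their answers will be. A survey respondent chooses how much noise to add, and a worker chooses how long to spend on a task. Two features make such people difficult to pay.

- The platform sees the answers but not their quality, and it cannot charge anyone for a bad answer.
- People hold different beliefs about the population, and the platform does not know these beliefs.

Jiang et al. [7] determined *how little the platform can pay* in this setting and *which answers it should reward*. Their lower bound is a marginal cost multiplied by the smallest ratio of a report's probability to its derivative, taken over reports whose probability increases with quality.

This paper gives a direct proof. Let $A$ be that smallest ratio. Then every report probability is at least $A$ times its derivative. An expected payment $H$ is a nonnegative combination of report probabilities, so it has the same property. At equilibrium, the marginal payment covers the marginal cost $g'$. Thus

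$$A g'\le A H'\le H.$$

### 1.1 Main Results

- We prove the lower bound of [7] at any bias-free Nash equilibrium of a nonnegative mechanism, for every level other than the lowest (Theorem 1). The proof constructs no auxiliary mechanism, solves no optimization problem and assumes no concavity.

- We prove that WINTALL induces the target level, and that it meets the bound when its estimate is correct (Theorem 2). As in [7], this requires strict concavity and the assumption that individuals expect a correct estimate.

- In [7], "bias-free" is also used for a weaker, one-sided constraint. Under that constraint we prove the same bound when the equilibrium level equals the target and is the unique best response, provided that there is a highest level or the cost is unbounded (Proposition 3). Examples show that the bound can fail above the target or under ties. Theorems 1 and 2 do not depend on this supplement.

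### 1.2 Related work

The model, the bound and WINTALL are due to [7], where the proofs are deferred to a technical report. We have not seen that report, so our comparison is with the outline in [7, Section 1.1] and with the full proof of its binary predecessor by Wang, Ying and Zhang [9]. That approach has three stages. It builds a mechanism in which a genie reveals the hidden parameter, shows that this mechanism reproduces the original incentives and payments, and then minimizes the payment to a single individual. We replace the three stages by one summation. The paper [9] also treats a larger strategy space, which we do not consider.

The underlying principle comes from contract theory. Likelihood ratios govern optimal incentive pay in Holmström [5], and in Innes [6] under limited liability. Closest to the present setting, Demougin and Fluet [1] show that a binary statistic suffices for a single risk-neutral agent. For two actions, Dütting, Roughgarden and Talgam-Cohen [3, Appendix G] show that it is optimal to pay only for the outcome of largest likelihood ratio, starting from a sparsity lemma for optimal contracts.

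Our inequality (5) is a differential form of the dual constraint in the minimum payment linear program, which goes back to Grossman and Hart [4] and is displayed in [2, Figure 2]. The proof of Theorem 1 can therefore be read as weak duality with an explicit multiplier. We claim no novelty for that principle. Our contribution is to apply it directly to the payments of the whole crowd, which makes the reduction and the minimization unnecessary.

## 2. MODEL

We use the model of [7]. There are $N$ individuals and a hidden parameter $\Theta$. Individual $i$ holds private data $S_i$ in a finite set $\mathcal S$, and the $S_i$ are independent given $\Theta=\theta$. Before seeing $S_i$, she chooses a quality level $e$ from an interval $I$. Using her own randomness, she then reports $X_i$ in a finite set $\mathcal X$, with distribution $\mathbb P_{X_i|S_i}(x|s;e)$. This distribution is differentiable in $e$. Put

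$$p_i(x;\theta,e)=\sum_{s\in\mathcal S}\mathbb P_{S_i}(s;\theta)\,\mathbb P_{X_i|S_i}(x|s;e).$$

A prime denotes a derivative in the quality level, taken one-sided at an endpoint of $I$. An individual who abstains can be treated as sending a fixed extra symbol.

### 2.1 Cost-Aware Platform

The platform announces a mechanism $R$, which pays $R_i(\mathbf x)\ge0$ to individual $i$ when the reports are $\mathbf x\in\mathcal X^N$. Fix the levels $\epsilon_j$ of the other individuals. By conditional independence, her expected payment at level $e$, given $\Theta=\theta$, is

$$H_{i,\theta}(e)=\sum_{\mathbf x}p_i(x_i;\theta,e)\,R_i(\mathbf x)\prod_{j\ne i}p_j(x_j;\theta,\epsilon_j). \tag{1}$$

### 2.2 Strategic Individuals

Individual $i$ has a differentiable, nondecreasing cost $g_i$. She also has a belief $\mu$, which may be any probability distribution on the parameter set, including a point mass. A *best response* under $\mu$ is a level that maximizes her payoff

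$$\int H_{i,\theta}(e)\,\mu(d\theta)-g_i(e). \tag{2}$$

### 2.3 Minimum Payment Incentive Mechanism

The platform wants to induce target levels cheaply without knowing the beliefs. A profile $\boldsymbol\epsilon$ is a **bias-free Nash equilibrium** if, for every $i$, the level $\epsilon_i$ is a best response to $\boldsymbol\epsilon_{-i}$ under every belief. This is the property that [7, Theorem 2] establishes for WINTALL, and we read the hypothesis of [7, Theorem 1] in the same sense. Section 3.1 treats the one-sided constraint [7, (9)], which asks only that best responses be at least the target.

## 3. A WINNERS-TAKE-ALL INCENTIVE MECHANISM

We begin with the lower bound. Whenever some report has $p_i'(x;\theta,\epsilon)>0$, define

$$A_i(\epsilon,\theta)=\min_{x\in\mathcal X}\left\{\frac{p_i(x;\theta,\epsilon)}{p_i'(x;\theta,\epsilon)}:\ p_i'(x;\theta,\epsilon)>0\right\} \tag{3}$$

and

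$$V_i^l(\epsilon,\theta)=g_i'(\epsilon)\,A_i(\epsilon,\theta). \tag{4}$$

Statements involving these quantities refer to the pairs $(\epsilon,\theta)$ for which they are defined.

**Theorem 1** ([7, Theorem 1]). *Let $R$ be a nonnegative mechanism. Let $\epsilon$ be the level of individual $i$ at a bias-free Nash equilibrium, and suppose that $\epsilon$ is not the lowest level in $I$. Then her expected payment given $\Theta=\theta$ is at least $V_i^l(\epsilon,\theta)$.*

*Proof.* Write $A=A_i(\epsilon,\theta)\ge0$ and $H=H_{i,\theta}$. Every report $x_i$ satisfies

$$A\,p_i'(x_i;\theta,\epsilon)\le p_i(x_i;\theta,\epsilon). \tag{5}$$

This holds by (3) if the derivative is positive, and otherwise because the left side is at most zero. Multiply (5) by $R_i(\mathbf x)\prod_{j\ne i}p_j(x_j;\theta,\epsilon_j)\ge0$ and sum over $\mathbf x$. By (1), this gives $AH'(\epsilon)\le H(\epsilon)$.

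Under the belief concentrated at $\theta$, the individual gains nothing by lowering her level, so $g_i'(\epsilon)\le H'(\epsilon)$. Hence

$$V_i^l(\epsilon,\theta)=A\,g_i'(\epsilon)\le A\,H'(\epsilon)\le H(\epsilon).\qquad\square$$

The exclusion of the lowest level is implicit in [7], and it is necessary. The zero mechanism induces that level and pays nothing, although (4) may be positive there.

Inequality (5) is an equality at a minimizer of (3). WINTALL pays for such a report and for no other.

**A Winners-Take-All Incentive Mechanism (WINTALL) [7]**

1. The platform announces target levels $\epsilon_i^{(t)}$.
2. It collects the reports and forms an estimate $\tilde\theta$ of the parameter.
3. For each $i$, it takes a minimizer $x^*_{i,\tilde\theta}$ of (3) at $(\epsilon_i^{(t)},\tilde\theta)$. If individual $i$ reported $x^*_{i,\tilde\theta}$, she receives
$$W_{i,\tilde\theta}=\frac{g_i'(\epsilon_i^{(t)})}{p_i'(x^*_{i,\tilde\theta};\tilde\theta,\epsilon_i^{(t)})}. \tag{6}$$
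Otherwise, or if she abstained, she receives nothing.

As in [7], individuals are assumed to be *confident*: when they evaluate WINTALL, they take the estimate to equal the parameter. The payoff of individual $i$ under belief $\mu$ is then $\int f_{i,\theta}(e)\,\mu(d\theta)$, where

$$f_{i,\theta}(e)=W_{i,\theta}\,p_i(x^*_{i,\theta};\theta,e)-g_i(e).$$

We consider beliefs for which these integrals are defined and finite.

**Theorem 2** ([7, Theorem 2]). *Suppose that individuals are confident and that $f_{i,\theta}$ is strictly concave for every $i$ and $\theta$. Then $\boldsymbol\epsilon^{(t)}$ is a bias-free Nash equilibrium under WINTALL. The expected payment to individual $i$, evaluated at the estimate $\tilde\theta$, is*

$$W_{i,\tilde\theta}\;p_i(x^*_{i,\tilde\theta};\tilde\theta,\epsilon_i^{(t)})=V_i^l(\epsilon_i^{(t)},\tilde\theta). \tag{7}$$

*In particular, it equals the lower bound when $\tilde\theta=\theta$.*

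*Proof.* By (6), $f_{i,\theta}'(\epsilon_i^{(t)})=0$. By strict concavity, $\epsilon_i^{(t)}$ is the unique maximizer of every $f_{i,\theta}$, and therefore of every average of these functions. Substituting (6) into the left side of (7) gives $g_i'(\epsilon_i^{(t)})$ times the minimum in (3), which is the right side. $\square$

If some level $e_0$ has zero cost, then participation is also rational, since $f_{i,\theta}(\epsilon_i^{(t)})\ge f_{i,\theta}(e_0)\ge0$.

**"Winners-Take-All":** The proof of Theorem 1 also identifies its equality case. At an interior level $\epsilon$, we have $H'(\epsilon)=g_i'(\epsilon)$, so the only loss comes from (5). A report of probability zero has zero derivative at an interior level and loses nothing. For any other report, (5) is tight exactly when the report minimizes (3). So at an interior level, the bound is attained if and only if, with probability one given $\theta$, individual $i$ is paid only for minimizers of (3).

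### 3.1 The One-Sided Bias-Free Condition

The proof of Theorem 1 uses the equilibrium only through the inequality $g_i'(\epsilon)\le H_{i,\theta}'(\epsilon)$. We now obtain this inequality when other beliefs are allowed to push the individual above the target. The levels of the other individuals remain fixed.

**Proposition 3.** *Let $R$ be nonnegative, and suppose that $I$ has a largest element or that $g_i$ is unbounded above. Let $\epsilon$ be a level other than the lowest. Suppose that individual $i$ has a best response of at least $\epsilon$ under every belief, and that $\epsilon$ is her unique best response under her actual belief. Then $H_{i,\theta}(\epsilon)\ge V_i^l(\epsilon,\theta)$.*

*Proof.* Let $u$ be her payoff under her actual belief, and let $v=H_{i,\theta}-g_i$. Both are differentiable, since each is a finite linear combination of $g_i$ and the functions $\mathbb P_{X_i|S_i}(x|s;\cdot)$. It suffices to show that $v'(\epsilon)\ge0$. If $\epsilon$ is the largest level, then it maximizes $v$ and we are done. So assume that $\epsilon$ is interior, in which case $u'(\epsilon)=0$.

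For $0<t<1$, the function $w_t=(1-t)u+tv$ is her payoff under a mixture of two beliefs, so it has a maximizer $e_t\ge\epsilon$. If some $e_t$ equals $\epsilon$, then $0=w_t'(\epsilon)=tv'(\epsilon)$ and we are done.

Otherwise, every $e_t$ exceeds $\epsilon$. From $w_t(e_t)\ge w_t(\epsilon)$ and $u(e_t)\le u(\epsilon)$, we get $v(e_t)\ge v(\epsilon)$. All the $e_t$ lie in one compact interval $[\epsilon,b]\subseteq I$: take $b=\max I$, or take $b$ with $g_i(b)>g_i(\epsilon)+\max R_i$. Any limit point of $e_t$ as $t\to0$ maximizes $u$, so $e_t\to\epsilon$. Therefore

$$v'(\epsilon)=\lim_{t\to0}\frac{v(e_t)-v(\epsilon)}{e_t-\epsilon}\ge0.\qquad\square$$

**Remark:** Under the one-sided constraint, the bound does not extend to every equilibrium level. Both examples below have one individual, $\mathcal X=\{0,1\}$ and $I=[0,1]$.

- *A level above the target.* Let $S$ be Bernoulli with mean $\theta\in\{1/4,1/2\}$. The individual reports $S$ with probability $e$, and reports $0$ otherwise. Take $R(x)=x$ and $g(e)=e^2/2$. Her best response is the mean of her belief, so it always meets the target $1/4$. If she is certain that $\theta=1/2$, she chooses $\epsilon=1/2$. At $\theta=1/4$, her expected payment is then $1/8$, whereas $V^l=1/4$.

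- *A tie.* Let $S=\theta\in\{0,1\}$, $R(x)=2x$ and $g(e)=e$, with
$$p(1;0,e)=\tfrac12\left[1+e-(e-\tfrac12)^2(1-e)^2\right],\qquad p(1;1,e)=e^5.$$
If she is certain that $\theta=0$, her best responses are $1/2$ and $1$. Under any other belief, her only best response is $1$. The target $1/2$ is therefore always met. At $\epsilon=1/2$ and $\theta=1$, her expected payment is $1/16$, whereas $V^l=1/10$.

## 4. APPLICATIONS

We recover the application in [7] to private discrete distribution estimation. Let $\theta$ range over nonuniform distributions on $\{1,\dots,M\}$, and let each $S_i$ have distribution $\theta$. Fix a common target $\epsilon>0$ and a common convex cost $g$ with $g'(\epsilon)>0$.

Under $k$-ary randomized response [8] at level $e\ge0$, an individual reports her own value with probability $(e+1)/(e+M)$ and each other value with probability $1/(e+M)$. Hence

$$p(m;\theta,e)=\frac{\theta_me+1}{e+M},\qquad p'(m;\theta,e)=\frac{M\theta_m-1}{(e+M)^2}.$$

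The ratio

$$\frac{p'(m;\theta,e)}{p(m;\theta,e)}=\frac{\theta_m}{\theta_me+1}-\frac1{e+M}$$

increases with $\theta_m$. So the winning answer is a mode $m^*$ of $\theta$, which is also a most likely report. Since $\theta_{m^*}>1/M$, the derivative $p'(m^*;\theta,e)$ is positive and strictly decreasing in $e$. The concavity hypothesis of Theorem 2 follows. With $q=p(m^*;\theta,\epsilon)$, the reward (6) is

$$W=g'(\epsilon)\,\frac{(\epsilon+M)^2}{M\theta_{m^*}-1}=g'(\epsilon)\,\frac{\epsilon(\epsilon+M)}{Mq-1}.$$

Replacing $q$ by the observed frequency of the most popular report, when that frequency exceeds $1/M$, gives the payment rule [7, (15)].

## 5. CONCLUSIONS

At a bias-free equilibrium, the minimum payment bound of [7] follows from one inequality for individual reports, summed with nonnegative weights. The equality case of that inequality explains why only winners should be paid. The guarantee for WINTALL follows from one derivative, under the concavity and confidence assumptions of [7]. We have not addressed individuals who take the platform's estimation error into account.

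## 6. REFERENCES

[1] Demougin, D., and Fluet, C. Mechanism sufficient statistic in the risk-neutral agency problem. *J. Institutional and Theoretical Economics 154*, 4 (1998), 622–639.

[2] Dütting, P., Feldman, M., and Talgam-Cohen, I. An introduction to contract theory for computer scientists. arXiv:2610.17336 (2026).

[3] Dütting, P., Roughgarden, T., and Talgam-Cohen, I. Simple versus optimal contracts. In *Proc. ACM Conf. Economics and Computation (EC)* (2019). Full version: arXiv:1808.03713.

[4] Grossman, S. J., and Hart, O. D. An analysis of the principal-agent problem. *Econometrica 51*, 1 (1983), 7–45.

[5] Holmström, B. Moral hazard and observability. *Bell J. Economics 10*, 1 (1979), 74–91.

[6] Innes, R. D. Limited liability and incentive contracting with ex-ante action choices. *J. Economic Theory 52*, 1 (1990), 45–67.

[7] Jiang, P., Wang, W., Zhou, Y., He, J., and Ying, L. A winners-take-all incentive mechanism for crowd-powered systems. In *Proc. NetEcon* (2018). doi:10.1145/3230654.3230657.

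[8] Kairouz, P., Bonawitz, K., and Ramage, D. Discrete distribution estimation under local privacy. In *Int. Conf. Machine Learning (ICML)* (2016), pp. 2436–2444.

[9] Wang, W., Ying, L., and Zhang, J. The value of privacy: Strategic data subjects, incentive mechanisms and fundamental limits. In *Proc. ACM SIGMETRICS* (2016). arXiv:1603.06870.
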